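\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\renewcommand\thesection{\arabic{section}}

\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Ip}{\mathbf{I}_p}
\newcommand{\Ua}{\mathbf{U}^{aux}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{A Fixed-Point Proof that a Stable Inversion Filter is Unbiased for Step Inputs to Observable Left-Invertible Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Naderi and Khorasani on inversion-based fault estimation. For an observable, left-invertible discrete-time linear system with zero-mean noise, their filter is asymptotically unbiased for step inputs whenever it is stable. Minimum phase is not required. The proof observes that the correction which the filter has to find is a constant vector, and checks by substitution that this vector is a fixed point of the filter. It needs no auxiliary dynamics, $\mathcal{Z}$-transform or final value theorem. Left invertibility is missing from the original statement. We show that it is necessary and that the original hypotheses do not imply it, so the theorem is obtained for every system for which it is true. Under the corresponding assumptions, the same substitution treats their ramp and fault filters.
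\end{abstract}

\section{Introduction}

An additive actuator or sensor fault is an unknown input, and one way to estimate it is to invert the system. The difficulty is that the transmission zeros of the system become poles of its inverse. Zeros on or outside the unit circle therefore rule out a stable causal inverse.

The classical inversion algorithms are those of Sain and Massey \cite{SM}, Silverman \cite{Sil} and Moylan \cite{Moy}. Ansari and Bernstein \cite{AB} reconstruct the input in finite time when there are no zeros, and Breukelman \emph{et al.}\ \cite{BSLS} give a data-driven estimator that converges when all zeros are stable. Zeros outside the unit circle can be handled at the price of a long delay \cite{MZ,NK2}. Zeros on the circle require prior knowledge of the input, such as its period \cite{BS}.

Naderi and Khorasani \cite{NK} use the knowledge that the input is a step or a ramp. Their filter applies to minimum and non-minimum phase systems alike, and tolerates zeros on the unit circle other than $1$. Their main result \cite[Theorem 4]{NK} asserts that it is unbiased for steps.\footnote{All numbering and all comparisons refer to the arXiv text of \cite{NK}. We have not examined the 2019 journal version.} The only proof known to us is the original one. It derives a recursion for a state error, converts this into a recursion for a correction term $\eta$, and subtracts the result from the filter to obtain a forced error equation. It then applies the $\mathcal{Z}$-transform and the final value theorem. The last step needs information on the long-run behaviour of $\eta$. This is not verified there, and the recursion for $\eta$ is unstable in the non-minimum phase case.

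This paper makes two contributions. \emph{First}, we remove that whole chain of arguments. In the mean, $\eta$ is a fixed linear function of a finite window of inputs and does not involve the state of the system. After a step it is therefore constant, and there is nothing to track. One substitution shows that this constant is a fixed point of the filter, and stability does the rest. We also obtain an exact formula for the bias.

\emph{Second}, we settle the scope of the theorem. We assume that the system is observable and left invertible and that the filter is stable. Left invertibility says only that some complex number is not a transmission zero. It thus follows from the exclusion of a zero at $1$, which is made in the conclusion of \cite{NK} but not in the statement of its Theorem 4. Read without such a condition, that statement is false, and we give a counterexample. For a system that meets its hypotheses, either our theorem yields its conclusion, or no estimator at all is unbiased for all steps and initial states.

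The filters, the signals that drive them and the correction $\eta$ are due to \cite{NK}, as is the idea of reading off the input through Lemma \ref{lm:first} below. That lemma is classical \cite{SM} (see also \cite[Lemma 1]{BSLS}). We prove it by a dimension count of a kind familiar from singular matrix pencils \cite{Gan}. Establishing zero offset by inspecting the equilibrium of a stable loop is standard in integral and offset-free control \cite{FW,PR}. What we add is the observation that this filter has such an equilibrium even when the state of the system diverges.

Section \ref{sec:problems} poses the problems and Section \ref{sec:notation} fixes the notation. Sections \ref{sec:input} and \ref{sec:fault} state the results for inputs and for faults. Section \ref{sec:cases} contains a worked example and the counterexample. The complete proof of the main theorem consists of Appendices \ref{app:first} and \ref{app:step}.

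\section{Problem Statement}\label{sec:problems}

Throughout, inputs and faults are deterministic, the noises $w$ and $v$ have zero mean, and all initial states have finite mean.

\subsection{Problem 1: Input estimation}

Let $x\in\mathbb{R}^n$, $u\in\mathbb{R}^m$ and $y\in\mathbb{R}^l$, with $n\ge1$ and $l\ge m$, obey
\begin{equation}\label{eq:S}
\mathbf{S}:\left\{\begin{aligned}
x(k+1)&=Ax(k)+Bu(k)+w(k),\\
y(k)&=Cx(k)+Du(k)+v(k).
\end{aligned}\right.
\end{equation}
The task is to estimate $u$ from $y$. As in \cite{NK}, a number $\lambda\in\mathbb{C}$ is a \emph{transmission zero} if
\[
M_R(\lambda)=\begin{bmatrix}A-\lambda I&B\\ C&D\end{bmatrix}
\]
has rank less than $n+m$.

\medskip\noindent\textbf{Assumption 1.}
\begin{enumerate}
\item[(a)] The pair $(A,C)$ is observable.
\item[(b)] $\mathbf{S}$ is \emph{left invertible}, that is, at least one complex number is not a transmission zero.
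\end{enumerate}

\subsection{Problem 2: Fault estimation}

Here both $u$ and $y$ are known, and the task is to estimate $f\in\mathbb{R}^p$, with $l\ge p$, in
\begin{equation}\label{eq:Sf}
\left\{\begin{aligned}
x(k+1)&=Ax(k)+Bu(k)+Lf(k)+w(k),\\
y(k)&=Cx(k)+Du(k)+Ef(k)+v(k).
\end{aligned}\right.
\end{equation}

\noindent\textbf{Assumption 2.} The fault-to-output system $(A,L,C,E)$ is observable and left invertible.

\section{Notations}\label{sec:notation}

A matrix is \emph{stable} if its eigenvalues lie in the open unit disc. The Moore--Penrose inverse of $X$ is $X^+$, so that $XX^+X=X$.

Fix $M\ge n$. Put $\bY(k)=\col(y(k),\dots,y(k+2M-1))$, and define $\bU(k)$ from $u$ in the same way. In the absence of noise,
\begin{equation}\label{eq:window}
\bY(k)=\bC x(k)+\bD\bU(k),
\end{equation}
where $\bC=\col(C,CA,\dots,CA^{2M-1})$ and
\[
\bD=\begin{bmatrix}
D&&&\\ CB&D&&\\ \vdots&\ddots&\ddots&\\ CA^{2M-2}B&\cdots&CB&D
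\end{bmatrix}.
\]
Observability gives $\bC^+\bC=I$. The matrix $\Ip=[\,I_m\ \ 0\,]$ selects the first block of a window, so $\Ip\bU(k)=u(k)$.

Let the rows of $\bH$ be a basis of $(\im\bC)^\perp$, and let $\bP_h$ be the orthogonal projector onto that space. For a rotation $\bR$ of $\mathbb{R}^{2Ml}$, put $\bP=\bR(I-\bP_h)\bR^T$ and $\bQ=\bR\bP_h\bR^T$. These are the matrices $\bP_c^{new}$ and $\bP_h^{new}$ of \cite{NK}. The proofs of the theorems use only
\begin{equation}\label{eq:facts}
\ker\bH=\im\bC,\qquad \bP_h\bC=0,\qquad \bP+\bQ=I.
\end{equation}

We label an estimate by the time to which it refers. Our $\hat u(k)$ is available at time $k+2M$, and is written $\hat u(k+2M)$ in \cite{NK}.

\section{Inversion-based Input Estimation}\label{sec:input}

The filters of \cite{NK} compute three signals from the measurements:
\begin{align}
\Ua(k)&=(\bH\bD)^+\bH\bY(k),\label{eq:aux}\\
z(k)&=\bC^+\bigl(\bY(k)-\bD\Ua(k)\bigr),\label{eq:z}\\
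g(k)&=\bC\bigl(z(k+1)-Az(k)-B\Ip\Ua(k)\bigr).\label{eq:g}
\end{align}
The last of these is denoted there by $\bC B_F\mathcal{U}$. It drives a filter state $\hat\eta$, whose recursion is built from
\begin{equation}\label{eq:At}
\tilde A=\bC(A-B\Ip\bD^+\bC)\bC^+
\end{equation}
and a gain $\bK_2$. The estimate is
\begin{equation}\label{eq:out}
\hat u(k)=\Ip\bigl(\bD^+\hat\eta(k)+\Ua(k)\bigr).
\end{equation}

\begin{definition}
A signal is a \emph{step} if it is constant from some time $k_0$ on, and a \emph{ramp} if it is affine in $k$ from some time $k_0$ on. The estimate $\hat u$ is \emph{unbiased} if $\Ex\hat u(k)-u(k)\to0$ for all initial states of the system and the filter.
\end{definition}

This convergence of means is the property at issue in the proofs of \cite{NK}. We need one lemma.

\begin{lemma}\label{lm:first}
If $\mathbf{S}$ is left invertible and $M\ge n$, then $\Ip\bD^+\bD=\Ip$.
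\end{lemma}
\begin{proof}
See Appendix \ref{app:first}.
\end{proof}

\subsection{Step inputs}

By Lemma \ref{lm:first}, the estimate \eqref{eq:out} is exact when $\hat\eta$ equals the correction $\bD(\bU-\Ua)$. Since $\bH$ removes the state from \eqref{eq:window}, a step of final value $\bar u$ makes the mean correction equal to the constant
\begin{equation}\label{eq:star}
\eta_*=\bD\bigl(I-(\bH\bD)^+\bH\bD\bigr)\bar\bU,
\end{equation}
where $\bar\bU=\col(\bar u,\dots,\bar u)$. The main theorem says that the filter finds it.

\begin{theorem}[cf.\ {\cite[Theorem 4]{NK}}]\label{thm:step}
Suppose that Assumption 1 holds, that $M\ge n$, and that $\Phi_1=\bP\tilde A+\bQ+\bK_2\bP_h$ is stable. Then the filter
\begin{equation}\label{eq:step}
\hat\eta(k+1)=\Phi_1\hat\eta(k)+\bP g(k)
\end{equation}
with output \eqref{eq:out} is unbiased for every step. More precisely, if $u(k)=\bar u$ for $k\ge k_0$, then for these $k$
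\begin{equation}\label{eq:bias}
\Ex\hat u(k)-\bar u=\Ip\bD^+\Phi_1^{\,k-k_0}\bigl(\Ex\hat\eta(k_0)-\eta_*\bigr).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:step}.
\end{proof}

\begin{remark}
The original statement also asks that $B$ or $D$ have full column rank and that the pair $(\bP\tilde A+\bQ,-\bP_h)$ be observable. Neither is used here; the second serves to guarantee that a stabilizing $\bK_2$ exists. The matrix $A$ need not be stable.
\end{remark}

\subsection{Necessity of left invertibility}

The only hypothesis of Theorem \ref{thm:step} that is absent from the original statement is Assumption 1(b). It loses no system for which the conclusion holds.

\begin{theorem}\label{thm:sharp}
Suppose that $(A,C)$ is observable and that $1$ is a transmission zero, as it is whenever $\mathbf{S}$ is not left invertible. Then no estimator based on $y$ is unbiased for all steps. Consequently, for an observable system with $M\ge n$ and $\Phi_1$ stable, the filter \eqref{eq:step} is unbiased for all steps if and only if $\mathbf{S}$ is left invertible.
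\end{theorem}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

The obstruction in the first assertion is well known; compare \cite[Proposition 1]{BS}.

\subsection{Ramp inputs}

For a ramp the mean correction is affine in $k$, and the fixed point becomes a particular solution. With $J=\tilde A-I$, the ramp filter of \cite{NK} reads as follows.

\begin{theorem}[cf.\ {\cite[Theorem 5]{NK}}]\label{thm:ramp}
Suppose that Assumption 1 holds, that $M\ge n$, and that $\Phi_2=\tilde A+\bQ J^2+\bK_2\bP_h$ is stable. Then the filter
\begin{multline}\label{eq:ramp}
\hat\eta(k+1)=\Phi_2\hat\eta(k)+g(k)\\
+\bQ\bigl(g(k+1)-g(k)+Jg(k)\bigr)
\end{multline}
with output \eqref{eq:out} is unbiased for every ramp.
\end{theorem}
\begin{proof}
See Appendix \ref{app:ramp}.
\end{proof}

\section{Inversion-based Fault Estimation}\label{sec:fault}

For Problem 2, form $\mathbf{E}$ from $(A,L,C,E)$ as $\bD$ was formed from $(A,B,C,D)$. In \eqref{eq:aux}--\eqref{eq:out}, replace $B$, $\bD$ and $\bY$ by $L$, $\mathbf{E}$ and $\bY-\bD\bU$, and let $\Ip$ select the first $p$ entries. Subtract the known term $\bC Bu(k)$ from $g(k)$, and call the output $\hat f$.

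\begin{theorem}[cf.\ {\cite[Theorem 6]{NK}}]\label{thm:fault}
Suppose that Assumption 2 holds and $M\ge n$, and make the above changes. If $\Phi_1$ is stable, then \eqref{eq:step} gives an unbiased estimate of every step fault. If $\Phi_2$ is stable, then \eqref{eq:ramp} gives an unbiased estimate of every ramp fault. The known input $u$ is arbitrary.
\end{theorem}
\begin{proof}
Let $\mathbf{F}(k)$ be the window of $f$. In the mean,
\begin{align*}
\bY(k)-\bD\bU(k)&=\bC x(k)+\mathbf{E}\mathbf{F}(k),\\
x(k+1)-Ax(k)-Bu(k)&=Lf(k).
\end{align*}
These take the place of \eqref{eq:window} and $x(k+1)-Ax(k)=Bu(k)$, the only system equations used in Appendices \ref{app:step} and \ref{app:ramp}. Lemma \ref{lm:first} applies to $(A,L,C,E)$, so both proofs carry over.
\end{proof}

\section{Two Case Studies}\label{sec:cases}

The \emph{first case study} displays the fixed point in the first example of \cite{NK}. There $(A,B,C,D)=(0.5,1,-1,1)$ has a zero at $1.5$, $M=1$, and the design with rotation angle $\pi/4$ has
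\[
\Phi_1=\begin{bmatrix}3.15&-4.05\\2.45&-3.15\end{bmatrix},\qquad
\bP=\begin{bmatrix}0.1&0.3\\0.3&0.9\end{bmatrix}.
\]
Take $\bar u=13$ and no noise. Whatever the state of the system, $\Ua=(3,-2)^T$, $\eta_*=(10,5)^T$ and $g=(-5,-2.5)^T$. Indeed
\[
\Phi_1\eta_*+\bP g=\begin{bmatrix}11.25\\8.75\end{bmatrix}-\begin{bmatrix}1.25\\3.75\end{bmatrix}=\eta_*,
\]
and the estimate at this point is $10+3=13$.

The \emph{second case study} is a counterexample to \cite[Theorem 4]{NK} as printed. Take $M=3$, $D=0$ and
\[
A=\begin{bmatrix}0&0&0\\1&0&0\\0&1&0\end{bmatrix},\ \
B=\begin{bmatrix}0&1\\1&0\\0&0\end{bmatrix},\ \
C=\begin{bmatrix}0&1&0\\0&0&1\end{bmatrix}.
\]
This system is square, controllable and observable, and $B$ has full column rank. The state $(-1,0,0)^T$ and the input $(1,-1)^T$ form an equilibrium with zero output. Hence $1$ is a transmission zero, and by Theorem \ref{thm:sharp} no estimator is unbiased for all steps. It remains to find $\bR$ and $\bK_2$ that meet the other hypotheses of \cite[Theorem 4]{NK}.

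We first compute $\tilde A$. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb{R}^3$ and $\epsilon$ the first standard basis vector of $\mathbb{R}^{12}$. We have $\bC e_1=\bD\epsilon$, and $\epsilon^T$ is the third row of $\bD$, so $\bD^+\bC e_1=\epsilon$. The vectors $\bC e_2$ and $\bC e_3$ are supported on rows $1$, $2$ and $4$, where $\bD$ vanishes, so $\bD^+$ annihilates them. Thus $A-B\Ip\bD^+\bC=e_3e_2^T$ and $\tilde A^2=0$.

Next choose an orthonormal basis $a_1,a_2,a_3$ of $\im\bC$ and orthonormal vectors $b_1,b_2,b_3$ in $(\im\bC)^\perp$. Let $\bR$ turn each $a_i$ towards $b_i$ through $\pi/4$ and fix the orthogonal complement of these three planes. Then $\bP a_i=(a_i+b_i)/2$ and $\bQ a_i=(a_i-b_i)/2$, so $\bP$ and $\bQ$ are both injective on $\im\bC$.

Working over $\mathbb{C}$, suppose that $(\bP\tilde A+\bQ)q=\lambda q$ with $0\ne q\in\ker\bP_h=\im\bC$. Applying $\bQ$ gives $\lambda=1$. Applying $\bP$ then gives $\bP(\tilde Aq-q)=0$, and hence $\tilde Aq=q$ because $\tilde Aq-q\in\im\bC$. This contradicts $\tilde A^2=0$. So no eigenvector of $\bP\tilde A+\bQ$ lies in $\ker\bP_h$. By the Hautus test the pair $(\bP\tilde A+\bQ,-\bP_h)$ is observable, and by pole placement some $\bK_2$ makes $\Phi_1$ stable \cite{Son}. All the printed hypotheses therefore hold.

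The step of the original proof that fails here is \cite[Lemma 2]{NK}, which claims $\Ip\ker\bD=0$ without left invertibility. The input $u(0)=(0,1)^T$, $u(1)=(-1,0)^T$, followed by zeros, lies in $\ker\bD$.

\section{Conclusion}

For an observable, left-invertible system, a stable Naderi--Khorasani step filter is unbiased because the exact mean correction is its fixed point. The same substitution covers their ramp and fault filters. For an observable system that is not left invertible, no estimator is unbiased for all steps.

\section{Appendix: Proof of Lemma \ref{lm:first}}\label{app:first}

The columns of $I-\bD^+\bD$ lie in $\ker\bD$. It is therefore enough to show that $\bD\col(u_0,\dots,u_{2M-1})=0$ forces $u_0=0$.

Suppose that $u_0\ne0$. Put $x_0=0$ and $x_{j+1}=Ax_j+Bu_j$, so that $Cx_j+Du_j=0$ for $j<2M$. Let $r\ge0$ be the least index for which $x_{r+1}$ lies in $X=\operatorname{span}_{\mathbb{C}}(x_1,\dots,x_r)$. Then $x_1,\dots,x_r$ are independent, so $r\le n<2M$. The $r+1$ vectors
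\[
(0,u_0),\ (x_1,u_1),\ \dots,\ (x_r,u_r)
\]
are independent as well. For any $\lambda$, the matrix $M_R(\lambda)$ sends them to the vectors $(x_{j+1}-\lambda x_j,0)$, which lie in the $r$-dimensional space $X\times\{0\}$. Hence every $\lambda$ is a transmission zero, contrary to left invertibility. \qed

\section{Appendix: Proof of Theorem \ref{thm:step}}\label{app:step}

All equations are linear, so we replace each signal by its mean and drop the noise. Let $k\ge k_0$, so that $\bY(k)=\bC x(k)+\bD\bar\bU$.

Since $\bH\bC=0$, the vector $\Ua=(\bH\bD)^+\bH\bD\bar\bU$ is constant. The vector $\eta_*=\bD(\bar\bU-\Ua)$ satisfies $\bH\eta_*=0$, and so $\eta_*=\bC\xi$ for a constant $\xi$. Now \eqref{eq:z} and Lemma \ref{lm:first} give, respectively,
\begin{equation}\label{eq:two}
z(k)=x(k)+\xi,\qquad \Ip\Ua=\bar u-\Ip\bD^+\eta_*.
\end{equation}
Insert these in \eqref{eq:g}. The terms $x(k+1)-Ax(k)-B\bar u$ cancel, which leaves
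\[
g(k)=\bC(\xi-A\xi+B\Ip\bD^+\bC\xi)=\eta_*-\tilde A\eta_*.
\]
By \eqref{eq:facts}, $\eta_*$ is then a fixed point of \eqref{eq:step}:
\[
\Phi_1\eta_*+\bP g(k)=\bP\tilde A\eta_*+\bQ\eta_*+\bP(\eta_*-\tilde A\eta_*)=\eta_*.
\]
Hence $\hat\eta(k)-\eta_*=\Phi_1^{\,k-k_0}(\hat\eta(k_0)-\eta_*)$. By \eqref{eq:out} and \eqref{eq:two}, $\hat u(k)-\bar u=\Ip\bD^+(\hat\eta(k)-\eta_*)$. This proves \eqref{eq:bias}, whose right side tends to zero because $\Phi_1$ is stable. \qed

\section{Appendix: Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Take a real nonzero vector $(\bar x,\bar u)\in\ker M_R(1)$, so that $A\bar x+B\bar u=\bar x$ and $C\bar x+D\bar u=0$. If $\bar u$ were zero, $\bar x$ would be a nonzero unobservable state. So $\bar u\ne0$.

For $c\in\mathbb{R}$, start the system at $c\bar x$ and apply the constant input $c\bar u$. For each realization of the noise, the output does not depend on $c$. No estimator can therefore be unbiased for both $c=1$ and $c=2$. Together with Theorem \ref{thm:step}, this gives the stated equivalence. \qed

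\section{Appendix: Proof of Theorem \ref{thm:ramp}}\label{app:ramp}

Pass to means again, and put
\begin{align*}
\eta(k)&=\bD\bigl(\bU(k)-\Ua(k)\bigr)\\
&=\bD\bigl(I-(\bH\bD)^+\bH\bD\bigr)\bU(k).
\end{align*}
Since $\bH\eta(k)=0$, we can write $\eta(k)=\bC\xi(k)$. As in \eqref{eq:two}, we have $z(k)=x(k)+\xi(k)$ and $\Ip\Ua(k)=u(k)-\Ip\bD^+\eta(k)$. Substitution in \eqref{eq:g} gives $g(k)=\eta(k+1)-\tilde A\eta(k)$, which is the mean form of \cite[eq.~(26)]{NK}.

For $k\ge k_0$ the window $\bU(k)$ is affine in $k$, so $d=\eta(k+1)-\eta(k)$ is constant. Thus $g(k)=d-J\eta(k)$ and
\[
g(k+1)-g(k)+Jg(k)=-J^2\eta(k).
\]
Since $\bP_h\eta(k)=0$, the right side of \eqref{eq:ramp} at $\hat\eta(k)=\eta(k)$ equals $\tilde A\eta(k)+g(k)=\eta(k+1)$. So $\eta$ solves \eqref{eq:ramp} for $k\ge k_0$, and
\[
\hat u(k)-u(k)=\Ip\bD^+\Phi_2^{\,k-k_0}\bigl(\hat\eta(k_0)-\eta(k_0)\bigr),
\]
which tends to zero because $\Phi_2$ is stable. \qed

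\end{document}
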